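# A REGRET DICHOTOMY FOR NETWORK SECURITY GAMES WITH CONTAGION AND IDENTICAL DEFENDING REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender facing contagious attacks observes the nodes it protects, but its worst-case loss depends on the nodes it leaves open. The PatchLearn algorithm has nearly square-root regret for a surrogate of this loss. We determine when such a rate is possible for the loss itself, with i.i.d. value vectors in $[0,1]^n$ and arbitrary nonanticipating attackers. For identical defending requirements, we classify every network and every budget of $1\le B<n$ nodes. Let $\kappa$ be the size of the smallest proper subset of a connected component that no single attack reaches in full. The minimax regret is $\Theta(\sqrt T)$ if $\kappa>n-B$ and $\Theta(T^{2/3})$ otherwise. Deciding which case holds is NP-complete. In the first case, a polynomial-time learner has regret $O(n\sqrt T)$ for $T\ge n^2$, which is optimal over this class. Over all networks, for $B\le n/2$ and sufficiently large $n$ and $T$, the optimal rate is $\Theta((n^2\log n)^{1/3}T^{2/3})$, including the logarithm. We also identify the networks with at least four nodes that retain square-root regret under all affordable requirements.

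## 1 INTRODUCTION

An attack on a networked system often damages a whole neighborhood of its target. Network security games with contagion model the resulting allocation problem: a defender protects a few nodes so as to limit the largest loss that one attack can cause (Bai et al., 2021; 2023). When node values are unknown, protection also serves as measurement.

Anonymous (2026) introduced a repeated version of this game, in which defended nodes and attacked neighborhoods are observed. Their algorithm, PatchLearn, has $O(\sqrt{T\log T})$ regret on each fixed instance for a threshold surrogate normalized by known support bounds. They note that this does not imply convergence to the optimal loss. This leaves open whether a better surrogate or a better learner could give the same rate for the loss itself.

The answer depends on the network, and the dependence is not monotone. Table 1 lists three graphs, each obtained from the preceding one by adding an edge.

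Table 1: Motivating example with one-hop attacks and one defended node.

| Network | Two disjoint edges | Path on four nodes | Cycle on four nodes |
|---|---|---|---|
| Minimax loss regret | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ | $\Theta(\sqrt T)$ |

### 1.1 Our Results

All results concern the worst-case loss at the mean vector, unless a surrogate is named. They use the feedback and attacker model of Anonymous (2026), with values in $[0,1]$.

**Classification.** For identical requirements, one graph parameter decides whether the minimax regret is $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$ (Theorem 3.1). For connected undirected networks, the criterion is a total domination condition, and testing it is NP-complete. The lower bound finds a hard configuration inside every network that fails the square-root criterion. The upper bound rests on a property of the remaining networks: either one unit of budget is nearly free to use for inspection, or the division of the budget among components is already determined.

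**Tight Rates.** Suppose that requirements lie in $[1,\lambda]$ and the budget is $R$, for integers $1\le\lambda\le R\le n/2$. For $n\ge56$ and $T\ge\lambda n^2\log(2n)$, the worst-case minimax regret is $\Theta((\lambda n^2\log n)^{1/3}T^{2/3})$ (Theorem 5.1). The lower bound holds even if the attacker always plays a maximin target. The matching learner uses an exact optimization oracle.

**Unequal Requirements and Surrogates.** For $n\ge4$, square-root regret survives all affordable requirements exactly when the network has no edges or every $n-1$ nodes can be hit by one attack (Theorem 5.2). We also show that the change of normalization in PatchLearn cannot be avoided for exact surrogate regret. The mean-normalized surrogate forces $\Omega(T^{2/3})$ regret on two disjoint edges (Proposition 5.3).

### 1.2 Related Work

The closest work is Anonymous (2026), whose model and selected-node counting argument we use. It gives no regret lower bound. Bai et al. (2021; 2023) study hardness and bi-criteria approximation with known values. Borrero et al. (2019) study sequential interdiction against an optimizing follower. Ito et al. (2026) compare realized payoffs with the pure maximin value. Sun & Wang (2026) charge each policy its worst-case performance, as we do, and show in a Byzantine control model that uninformative attacks force linear regret. In our game the defender can pay to see what the attacker hides.

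The exponents $1/2$ and $2/3$ are familiar from partial monitoring (Bartók et al., 2014; Kirschner et al., 2023) and feedback graphs (Alon et al., 2015). Those classifications concern expected losses that are linear in the unknown parameter, whereas ours is a maximum of linear functions. We borrow their two-environment method for lower bounds. We also borrow horizon-dependent confidence radii from Audibert & Bubeck (2009), correlated hard instances from Kveton et al. (2015), and the use of Fano's inequality for costly observations from Cesa-Bianchi et al. (2005). The new ingredients are the graph criterion, the constructions, and the probing rule.

## 2 Problem formulation

Let $G=(V,E)$ be a directed or undirected graph with $n\ge2$ nodes, and fix $k\ge1$. The region $\mathcal N(u)$ consists of $u$ and all nodes reachable from it in at most $k$ hops. Components are taken without regard to edge direction. Node $v$ has requirement $\theta_v>0$, and a defense $S$ is feasible if $\sum_{v\in S}\theta_v\le R$. Write $a(X)=\sum_{v\in X}a_v$. For the mean vector $\boldsymbol\alpha$, define

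$$L(S)=\max_{u\in V}\alpha(\mathcal N(u)\setminus S),\qquad W_{\rm opt}=\min_{S\text{ feasible}}L(S).$$

**Values and feedback.** In round $t$, the defender chooses a feasible $S_t$, possibly at random. The attacker then chooses $u_t$. A value vector in $[0,1]^n$ is then drawn afresh from a fixed unknown distribution with mean $\boldsymbol\alpha$, and the defender sees its coordinates in $S_t\cup\mathcal N(u_t)$. Coordinates may be dependent. The attacker may follow any policy that does not see the current draw.

**Definition 2.1 (Minimax loss regret).** For a known network, requirements, budget, and horizon,

$$\mathcal R^\star(T)=\inf_{\text{learner}}\ \sup_{\text{distribution, attacker}}\ \mathbb E\sum_{t=1}^T\big(L(S_t)-W_{\rm opt}\big).$$

The quantity $L(S_t)$ is the one bounded by the loss certificate of Anonymous (2026). It can exceed the expected loss at the target actually attacked, to which our lower bounds do not apply.

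**Definition 2.2 (Escape number).** A set of nodes is *exposed* if it lies in a single region. The *escape number* $\kappa$ is the smallest size of a set that is a proper subset of a component and is not exposed. If there is no such set, $\kappa=\infty$.

Singletons are exposed, so $\kappa\ge2$. Logarithms are natural. Bounds that display their dependence on $n$ hide only universal constants.

## 3 The escape number and the regret dichotomy

### 3.1 Classification

**Theorem 3.1 (Dichotomy).** *Let all requirements equal one, let the budget be an integer $1\le B\le n-1$, and let $T\ge n^2\log(2n)$.*

*(i) If $\kappa>n-B$, then*
$$\sqrt T/120\le\mathcal R^\star(T)\le O(n\sqrt T).$$
*On the complete graph with $B=\lfloor n/2\rfloor$, moreover, $\mathcal R^\star(T)\ge B\sqrt T/60$.*

*(ii) If $\kappa\le n-B$, then*
$$\frac1{12}\Big(\frac{T}{2\kappa+7}\Big)^{2/3}\le\mathcal R^\star(T)\le O\big((n^2\log n)^{1/3}T^{2/3}\big).$$

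We call the two cases *easy* and *hard*. The upper bounds follow from Theorems 4.3 and 5.1. Appendix A proves the lower bounds in (i), and we prove the one in (ii) next.

### 3.2 A hard configuration in every hard network

For $0<p,\epsilon\le1/2$ and $Q\subseteq V$, a *$(p,\epsilon)$-pair on $Q$* consists of two distributions, labeled $+$ and $-$. All nodes of $Q$ share one Bernoulli value with mean $p(1\pm\epsilon)$. The other values are deterministic and agree in the two distributions. Let $\Delta_\pm(S)\ge0$ denote the suboptimality of $S$. The following lemma, proved in Appendix A, applies to any objective.

**Lemma 3.2 (Two environments).** *Suppose that $\Delta_+(S)+\Delta_-(S)\ge\gamma\epsilon$ for every feasible $S$. For a suitable fixed attack target, every learner has the following expected regret under one of the two distributions.*

*(a) At least $\gamma\sqrt T/30$, if $\epsilon=1/(4\sqrt T)$.*

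*(b) At least $(pT)^{2/3}/12$, if $\gamma=p$, $\epsilon=\frac12(pT)^{-1/3}$, some region avoids $Q$, and $\Delta_+(S)\ge p$ whenever $S$ meets $Q$.*

**Lemma 3.3 (Obstruction).** *If $\kappa<\infty$, there are a set $X$ of $\kappa+1$ nodes and distinct $v,y,z\in X$ with the following properties. Every $(\kappa-1)$-subset of $X$ is exposed. The set $X\setminus\{y\}$ is exposed, and $X\setminus\{z\}$ is not. If $\kappa=2$, then $X\setminus\{v\}$ is also exposed.*

*Proof.* Let $C$ be a component that attains $\kappa$. Then $|C|\ge\kappa+1$, and all $(\kappa-1)$-subsets of $C$ are exposed.

If $\kappa=2$, the exposed pairs form a connected graph on $C$ that is not complete. This graph has an induced path $v,z,y$, which serves as $X$.

If $\kappa\ge3$, some $\kappa$-subset of $C$ is exposed. Otherwise each of the $|C|$ regions in $C$ would contain at most one $(\kappa-1)$-subset, although there are $\binom{|C|}{\kappa-1}>|C|$ such subsets. Move from an exposed $\kappa$-subset to an unexposed one by exchanging one node at a time. At some step an exposed set is followed by an unexposed one. Let $X$ be their union, define $y,z$ accordingly, and let $v$ be any other node of $X$. □

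*Proof of the lower bound in Theorem 3.1(ii).* Take $X,v,y,z$ from Lemma 3.3. Since $\kappa\le n-B$, there is a set $D$ of $B-1$ nodes outside $X$. Put $p=1/(2\kappa+7)$ and $\epsilon=\frac12(pT)^{-1/3}$. Here $3\le\kappa+1\le n$, so the assumption on $T$ gives $\epsilon\le1/2$. Use a $(p,\epsilon)$-pair on $\{v\}$ with means

$$\alpha_v=p(1\pm\epsilon),\qquad \alpha_z=4p,\qquad \alpha_y=5p.$$

The other nodes of $X$ have value $2p$, nodes of $D$ have value one, and all remaining nodes have value zero. Then $\alpha(X)=p(2\kappa+6\pm\epsilon)\le1$.

Call $\alpha(X)-L(S)$ the gain of $S$. For $x\in X$, the gain of $D\cup\{x\}$ is $\alpha_x$ if $X\setminus\{x\}$ is exposed. Otherwise it is $\alpha_x+\min_{w\in X\setminus\{x\}}\alpha_w$, because all $(\kappa-1)$-subsets are exposed. Hence

$$\operatorname{gain}(D\cup\{y\})=5p,\qquad \operatorname{gain}(D\cup\{z\})=p(5\pm\epsilon).$$

For any other $x\in X$, the gain is at most $p(3+\epsilon)$. When $\kappa=2$, this uses the last property in Lemma 3.3. A defense that omits a node of $D$ has gain at most zero. A defense that contains $D$ and misses $X$ does no better than $D\cup\{v\}$.

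The two displayed defenses are therefore optimal under opposite signs, each with gap $p\epsilon$ under the other sign. Every other defense, including every defense containing $v$, has gap at least $p$ under both signs.

Finally, some region contains $X\setminus\{z,v\}$. It avoids $v$ because $X\setminus\{z\}$ is not exposed. Lemma 3.2(b) applies. □

### 3.3 Interpretation and hardness of recognition

Let $G$ be connected and undirected, and let $\Gamma$ join two nodes when their distance in $G$ exceeds $k$. A set is unexposed exactly when every node has a $\Gamma$-neighbor in it, that is, when it is a total dominating set of $\Gamma$. The game is therefore hard exactly when $\Gamma$ has a total dominating set of size at most $n-B$. Two examples follow.

- If the diameter exceeds $2k$, then $\kappa=2$ and every budget $1\le B\le n-2$ is hard.
- On a cycle with $n\ge2k+2$, a set is unexposed when it meets every arc of $n-2k-1$ nodes. The hard budgets are $1\le B\le n-\lceil n/(n-2k-1)\rceil$.

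An undirected network is easy at every budget exactly when each component either has radius at most $k$ or pairs every node with a unique node at distance greater than $k$. Indeed, if $C$ is unexposed and all its proper subsets are exposed, its $|C|$ regions must be the sets $C\setminus\{v\}$. The converse is immediate.

**Corollary 3.4 (Recognition).** *Given $G$ and $B$, deciding whether the game is hard is NP-complete, even for connected undirected graphs and $k=1$.*

*Proof.* An unexposed proper subset of a component, of size at most $n-B$, is a certificate. For hardness, take an instance $(\Gamma_0,r)$ of the NP-complete Total Dominating Set problem (Pfaff et al., 1983), with $r<|V(\Gamma_0)|$. Add a disjoint edge to $\Gamma_0$ and let $G$ be the complement, which is connected. With $B=n-r-2$, the game is hard exactly when $\Gamma_0$ has a total dominating set of size at most $r$. □

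## 4 Learning with a spare unit of budget

### 4.1 Indices, probes, and quotas

Our learners ignore attack feedback and keep two kinds of estimates.

**Upper confidence indices.** Suppose that $v$ was defended $N_v$ times before round $t$, with empirical mean $\widehat\alpha_v$. Set $U_v=1$ if $N_v=0$, and otherwise set

$$U_v=\min\{1,\ \widehat\alpha_v+T^{1/4}N_v^{-3/4}\}.$$

The index error in round $t$ is

$$\omega_t=\sum_{v\in S_t}(U_v-\alpha_v)_++\sum_{v\in V}(\alpha_v-U_v)_+.$$

**Probes.** In some rounds, the learner designates one defended node as a *probe* and records its value separately. Probes visit the nodes in a fixed cyclic order, and $n$ probes form a *sweep*. Let $\widehat{\mathbf a}^s$ be the vector of averages over the first $s$ sweeps. Recorded values come from different rounds, so they are independent even when nodes are correlated.

Put $M=\lfloor T/n\rfloor$ and $e_s=\sqrt n\,M^{1/4}s^{-3/4}$. Let $\mathcal X$ consist of all components and all singletons, and define

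$$Z=\max_{X\in\mathcal X}\ \max_{1\le s\le M}\big(|\widehat a^s(X)-\alpha(X)|-e_s\big)_+.$$

**Lemma 4.1 (Estimation).** *For any learner, $\mathbb E\sum_t\omega_t=O(n\sqrt T)$. If $T\ge n$, then $\mathbb EZ=O(n/\sqrt T)$.*

Appendix C gives the proof.

**Quotas.** A quota vector $\mathbf j$ assigns an integer $0\le j_C\le|C|$ to each component, and $|\mathbf j|=\sum_Cj_C$. The defense $S(\mathbf j)$ takes the $j_C$ nodes of largest index in each $C$. For a vector $\mathbf a$, define

$$g_C(i;\mathbf a)=\begin{cases}a(C)-\mathbf 1\{C\text{ is not exposed}\}\min_{v\in C}a_v,&i=0,\\ a(C)-(\text{sum of the $i$ largest indices in }C),&i\ge1,\end{cases}$$

and let $F(\mathbf j;\mathbf a)=\max_Cg_C(j_C;\mathbf a)$.

**Algorithm 1** SpareProbe$(G,k,B,T)$

1. In rounds $1,\dots,n$, complete one sweep by defending each node alone.
2. In each later round, let $s$ be the number of completed sweeps and put $\widehat F=F(\cdot\,;\widehat{\mathbf a}^s)$.
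3. Let $\mathbf j$ minimize $\widehat F$ subject to $|\mathbf j|\le B$. Let $\mathbf j^-$ minimize it subject to $|\mathbf j^-|\le B-1$.
4. If $\widehat F(\mathbf j^-)\le\widehat F(\mathbf j)+4e_s$, defend $S(\mathbf j^-)$ together with the next probe.
5. Otherwise defend $S(\mathbf j)$.

Step 3 takes polynomial time. Try each of the at most $2n$ values $g_C(i;\widehat{\mathbf a}^s)$ as a threshold, and give each component the least quota that meets it.

### 4.2 Regret analysis

Fix an optimal defense $S^\star$ with $|S^\star|=B$, and let $j^\star_C=|S^\star\cap C|$. Write $F=F(\cdot\,;\boldsymbol\alpha)$.

**Lemma 4.2 (Quota bound).** *Suppose that $\kappa>n-B$. If $S_t\supseteq S(\mathbf j)$, then*

$$L(S_t)-W_{\rm opt}\le F(\mathbf j)-F(\mathbf j^\star)+\omega_t.$$

*Proof.* Consider an attack in $C$. If $j_C\ge1$, its loss is at most $\alpha(C)-\alpha(S(\mathbf j)\cap C)$. If $j_C=0$, its loss is at most $g_C(0;\boldsymbol\alpha)$, since a region in an unexposed component omits some node. Hence

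$$L(S_t)\le F(\mathbf j)+\sum_{v\in S_t}(U_v-\alpha_v)_+.$$

For the comparator, note that $|C\setminus S^\star|\le n-B<\kappa$. If $j_C^\star\ge1$, then $C\setminus S^\star$ is a proper subset of $C$ and is therefore exposed. This gives

$$g_C(j^\star_C;\boldsymbol\alpha)\le\alpha(C)-U(S^\star\cap C)\le W_{\rm opt}+\sum_{v\in V}(\alpha_v-U_v)_+.$$

If $j_C^\star=0$, then $|C|<\kappa$, so every proper subset of $C$ is exposed. In that case $g_C(0;\boldsymbol\alpha)$ is the loss of some attack against $S^\star$, and it is at most $W_{\rm opt}$. Combining these bounds proves the claim. □

**Theorem 4.3 (Easy networks).** *With unit requirements, $1\le B\le n-1$, $\kappa>n-B$, and $T\ge n^2$, SpareProbe has expected regret $O(n\sqrt T)$ against every attacker.*

*Proof.* Each $g_C$ depends on $\mathbf a$ through one component total and at most one minimum. After $s\ge1$ sweeps, every quota vector $\mathbf i$ therefore satisfies

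$$|\widehat F(\mathbf i)-F(\mathbf i)|\le2e_s+2Z.\tag{1}$$

In a probing round, $\widehat F(\mathbf j^-)\le\widehat F(\mathbf j^\star)+4e_s$. By (1) and Lemma 4.2, the regret is at most $8e_s+4Z+\omega_t$.

Now consider a round without a probe. If $\mathbf j=\mathbf j^\star$, the regret is at most $\omega_t$. Otherwise, the coordinatewise minimum $\mathbf j\wedge\mathbf j^\star$ has total at most $B-1$. Each of its coordinates comes from one of the two vectors, so

$$\max\{\widehat F(\mathbf j),\widehat F(\mathbf j^\star)\}\ \ge\ \widehat F(\mathbf j\wedge\mathbf j^\star)\ \ge\ \widehat F(\mathbf j^-)\ >\ \widehat F(\mathbf j)+4e_s.$$

Thus $\widehat F(\mathbf j^\star)>\widehat F(\mathbf j)+4e_s$, and (1) gives $F(\mathbf j)-F(\mathbf j^\star)\le4Z$. The regret is at most $4Z+\omega_t$. The radius $e_s$ is charged only in rounds that make progress on a sweep.

The first sweep costs at most $n^2$. Each value of $s$ accounts for at most $n$ probes. The expected regret is therefore at most

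$$n^2+8n\sum_{s=1}^Me_s+4T\,\mathbb EZ+\mathbb E\sum_t\omega_t.$$

Since $\sum_{s\le M}e_s\le4\sqrt{nM}\le4\sqrt T$, Lemma 4.1 completes the proof. □

## 5 Tight rates, unequal requirements, and surrogates

### 5.1 The worst case over networks

**Theorem 5.1 (Tight rate).** *Let $\lambda\ge1$ be an integer and let $T\ge\lambda n^2\log(2n)$. Every instance with $1\le\theta_v\le\min\{\lambda,R\}$ for all $v$ satisfies*

$$\mathcal R^\star(T)=O\big((\lambda n^2\log n)^{1/3}T^{2/3}\big).$$

*Conversely, let $n\ge56$ and let $R$ be an integer with $\lambda\le R\le n/2$. Some connected undirected network with $k=1$ and requirements in $\{1,\lambda\}$ satisfies*

$$\mathcal R^\star(T)=\Omega\big((\lambda n^2\log n)^{1/3}T^{2/3}\big).$$

*This lower bound holds against a fixed target that inflicts mean loss at least $W_{\rm opt}$ on every feasible defense.*

*Proof of the upper bound.* Begin with one sweep, as in Algorithm 1. After $s$ sweeps, choose a feasible $\widetilde S$ minimizing

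$$\widetilde L(S)=\max_u\big[\widehat a^s(\mathcal N(u))-U(S\cap\mathcal N(u))\big].$$

Put $s_0=\lceil(T^2\log(2n)/(\lambda^2n))^{1/3}\rceil$. If $s\ge s_0$, play $\widetilde S$. If $s<s_0$, insert the next probe into $\widetilde S$, deleting at most $\lambda$ nodes to make room. This is possible by the bounds on the requirements, and it raises $\widetilde L$ by at most $\lambda$.

Let $\eta_s=\max_u|\widehat a^s(\mathcal N(u))-\alpha(\mathcal N(u))|$, and let $S^\star$ be an optimal defense. Then

$$L(S_t)\le\widetilde L(S_t)+\eta_s+\sum_{v\in S_t}(U_v-\alpha_v)_+,\qquad \widetilde L(S^\star)\le W_{\rm opt}+\eta_s+\sum_{v\in V}(\alpha_v-U_v)_+.$$

The regret in a round is thus at most $2\eta_s+\omega_t+\lambda\mathbf 1\{s<s_0\}$.

Each regional estimate is a sum of at most $ns$ independent terms with range $1/s$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\eta_s\le\sqrt{n\log(2n)/(2s)}$. The probe schedule is deterministic, so the total expected regret is

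$$O\Big(n^2+n\sqrt{T\log(2n)}+\lambda ns_0+T\sqrt{n\log(2n)/s_0}\Big).$$

The choice of $s_0$ and the assumption on $T$ give the stated bound. □

Appendix B proves the lower bound. The learner above minimizes $\widetilde L$ exactly, and we do not claim that it is efficient. Offline loss minimization is already NP-hard (Bai et al., 2021).

### 5.2 Networks that are easy for all requirements

**Theorem 5.2 (Arbitrary requirements).** *Let $n\ge4$. If $G$ has no edges, or if every set of $n-1$ nodes is exposed, then $\mathcal R^\star(T)=O(n\sqrt T)$ whenever all $\theta_v\le R$. For every other network and every $\zeta\in(0,1]$, some requirements in $[1,1+\zeta]$ and some budget $R\ge\max_v\theta_v$ give $\mathcal R^\star(T)=\Theta(T^{2/3})$.*

*Proof.* If all $(n-1)$-sets are exposed, then $L(S)=\alpha(V)-\alpha(S)$ for nonempty $S$. A nonempty feasible maximizer of $U(S)$ has regret at most $\omega_t$.

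If $G$ has no edges, scan the nodes in decreasing index order and take each one that fits. The set $S^\circ=\{v:\alpha_v>W_{\rm opt}\}$ is feasible. If $x\in S^\circ$ is skipped, some $y\notin S^\circ$ was taken earlier. Then $\alpha_x-W_{\rm opt}\le\alpha_x-U_x+U_y-\alpha_y\le\omega_t$. Lemma 4.1 settles both cases.

For the remaining networks, Theorem 5.1 supplies the upper bound. If $G$ is connected, then $\kappa\le n-1$, and Theorem 3.1(ii) applies with $B=1$.

Otherwise, choose an edge with endpoints $v,z$, a node $y$ in another component, and a fourth node $w$. Let $R=2$ and $\theta_v=1+\zeta$, with all other requirements equal to one. Use a $(1/4,\epsilon)$-pair on $\{v\}$ with $\alpha_z=1/4$, $\alpha_y=1/2$, $\alpha_w=1$, and zeros elsewhere.

The defense $\{w,y\}$ has loss $1/2\pm\epsilon/4$. Every other defense has loss at least $1/2$, with equality at $\{w,z\}$. Defending $v$ leaves $w$ open and gives loss at least one. The region of $y$ avoids $v$, so Lemma 3.2(b) applies. □

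### 5.3 What the classification implies for the surrogates

For a threshold $W$, the mean-normalized surrogate of Anonymous (2026) is

$$q_W(S)=\sum_u\min\{\alpha(S\cap\mathcal N(u))/\delta_u,\,1\},\qquad\delta_u=(\alpha(\mathcal N(u))-W)_+,$$

where a term with $\delta_u=0$ equals one. PatchLearn uses $\bar q_W$, which replaces $\delta_u$ by $(|\mathcal N(u)|-W)_+$ for values in $[0,1]$. *Exact regret* compares a learner with the maximum of the surrogate.

**Proposition 5.3 (Both normalizations).** *Consider two disjoint edges with $k=1$, unit requirements, $B=1$, $W\in[0,1/8]$, and $T\ge4$.*

*(a) Every learner has exact $q_W$-regret at least $(T/4)^{2/3}/12$ on some instance with all $\delta_u\ge1$.*

*(b) On some instance, every learner with sublinear exact $\bar q_W$-regret has linear loss regret.*

*Proof.* Let the edges be $xv$ and $yw$. For (a), use a $(1/4,\epsilon)$-pair on $\{v\}$ with $\alpha_x=\alpha_y=1$ and $\alpha_w=1/4$. All denominators are at least one, and

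$$q_W(\{x\})=\frac2{5/4\pm\epsilon/4-W},\qquad q_W(\{y\})=\frac2{5/4-W}\ge\frac85.$$

Their order depends on the sign, and they differ by at least $(\epsilon/2)/(\frac54\cdot\frac{11}8)\ge\epsilon/4$. Every other defense has value at most $3/4$. The region of $y$ avoids $v$, so Lemma 3.2(b) applies.

For (b), take $(\alpha_x,\alpha_v,\alpha_y,\alpha_w)=(0.9,0,0.8,0.8)$. The unique maximizer of $\bar q_W$ is $\{x\}$. Its loss is $1.6$, whereas $W_{\rm opt}=0.9$. □

This network is easy for the loss itself. Thus one surrogate is harder to learn than the loss, and the other can lead to the wrong defense.

## 6 Conclusion

With identical requirements, the square-root rate of PatchLearn extends to the worst-case loss exactly when $\kappa>n-B$. On all other networks the optimal rate is $T^{2/3}$, whatever surrogate or computational power the learner uses. We also determined the worst-case dependence on $n$ in both classes.

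Two questions remain open. One is the leading constant for an individual hard network. The other is a combinatorial criterion for a prescribed vector of unequal requirements.

## A Two-environment lower bounds

### A.1 Proof of Lemma 3.2

Fix the attack target, choosing in case (b) one whose region avoids $Q$. Let $P_\pm$ be the laws of the interaction, and let $\mathcal R_\pm$ be the expected regrets. Let $N$ count the rounds in which a node of $Q$ is observed. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$K:=\mathrm{KL}(P_+\|P_-)\le16p\epsilon^2\,\mathbb E_+N.$$

The Bretagnolle–Huber inequality states that two laws with divergence at most $K$ have overlap $\sum\min\{P,P'\}\ge\frac12e^{-K}$. Applying it to the law of each $S_t$ yields

$$\mathcal R_++\mathcal R_-\ge\tfrac12\gamma\epsilon Te^{-K}.\tag{2}$$

In case (a), $N\le T$ gives $K\le1/2$. The larger regret is then at least $\gamma\sqrt Te^{-1/2}/16\ge\gamma\sqrt T/30$.

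In case (b), $p\,\mathbb E_+N\le\mathcal R_+$. If both regrets were at most $(pT)^{2/3}/12$, then $K\le1/3$. Inequality (2) would give $1/6\ge e^{-1/3}/4$, which is false. □

### A.2 Lower bounds in Theorem 3.1(i)

On any network, choose nodes $x,y$ and give $B-1$ other nodes value one. Use a $(1/4,\epsilon)$-pair on $\{x\}$ with $\alpha_y=1/4$ and zeros elsewhere. Then $W_{\rm opt}=\min\{\alpha_x,\alpha_y\}$. Every defense omits $x$, $y$, or a node of value one, so $\Delta_++\Delta_-\ge\epsilon/4$. Lemma 3.2(a) gives $\sqrt T/120$.

On the complete graph with $B=\lfloor n/2\rfloor$, use a $(1/2,\epsilon)$-pair on a set $Q$ of $B$ nodes. Give $B$ other nodes value $1/2$, and give any remaining node value zero. Then

$$\Delta_+(S)\ge\tfrac\epsilon2(B-|S\cap Q|),\qquad\Delta_-(S)\ge\tfrac\epsilon2|S\cap Q|.$$

Lemma 3.2(a) with $\gamma=B/2$ gives $B\sqrt T/60$. □

## B Proof of the lower bound in Theorem 5.1

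### B.1 Construction

Let $h=2^d$ be the largest power of two with $7h\le n$, so $h\ge8$ and $h>n/14$. Let $I=\mathbb F_2^d\setminus\{0\}$. For $i\in I$, put $\chi_i(v)=(-1)^{\langle i,v\rangle}$ and $H_i=\{v\in\mathbb F_2^d:\chi_i(v)=1\}$. Set

$$\epsilon=\tfrac14\big(\lambda h^2\log(h-1)/T\big)^{1/3}\le\tfrac14,\qquad\delta=2\epsilon/h.$$

The network has the following nodes.

1. There are $R-1$ *anchors* and one *selector* $y_i$ for each $i\in I$. These $R+h-2$ *cheap* nodes have value one and requirement one. All other nodes have requirement $\lambda$.
2. There are $h$ *hidden* nodes, identified with $\mathbb F_2^d$. In environment $i\in I$, they are independent Bernoulli variables with means $1/4-\delta\chi_i(v)$.
3. There are $h/2$ *padding* nodes with deterministic value $1/4-\delta$.
4. There are *targets* $z_0$ and $z_i$ for $i\in I$, all of value zero.

This uses $R+7h/2-2\le n$ nodes. Add filler nodes of value zero to reach $n$.

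Join $z_0$ to all cheap, padding, and filler nodes. For $i\in I$, join $z_i$ to $H_i$ and to all cheap nodes except $y_i$. Every hidden node lies in some $H_i$, so the graph is connected. The attacker always chooses $z_0$, which reveals no hidden node.

### B.2 Gaps

Fix environment $i$. By orthogonality of the characters, $\alpha(H_i)=h/8-\epsilon$ and $\alpha(H_j)=h/8$ for $j\ne i$. The padding has total value $h/8-\epsilon$. Put

$$W^\star=h-2+h/8-\epsilon.$$

Let $S^i$ consist of the anchors and $y_i$. Its loss is $W^\star$ at $z_0$ and at $z_i$, and $W^\star-1+\epsilon$ at the other targets. Any other region has total value at most one. Thus $L(S^i)=W^\star$.

Suppose that a feasible $S$ contains $c$ cheap nodes and $x$ other nodes, so that $c+\lambda x\le R$. Its loss at $z_0$ is at least

$$W^\star+(R-c)-x/4\ \ge\ W^\star+\tfrac34(R-c)\ \ge\ W^\star+\tfrac34\lambda x.\tag{3}$$

Hence $W_{\rm opt}=W^\star$, and $z_0$ inflicts at least this loss on every defense.

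Every $S\ne S^i$ has gap at least $\epsilon$. For $c<R$, this follows from (3). For $c=R$, the set $S$ contains some $y_j$ with $j\ne i$. Its loss at $z_j$ is then $(R+h-3)-(R-1)+h/8=W^\star+\epsilon$.

### B.3 Information

Suppose that some learner has expected regret at most $\epsilon T/4$ in every environment. Let $P_i$ be the law of the interaction in environment $i$. Let $E_i$ be the event that $S^i$ is played in more than $T/2$ rounds. These events are disjoint, and Markov's inequality gives $P_i(E_i)\ge1/2$. By (3), the expected number of hidden values observed under $P_i$ is at most $\epsilon T/(3\lambda)$.

Let $P_0$ be the law when all hidden means equal $1/4$ and all other values are unchanged. Since $\mathrm{kl}(1/4\pm\delta,1/4)\le16\delta^2/3$, the chain rule gives

$$\mathrm{KL}(P_i\|P_0)\le\frac{16\delta^2}3\cdot\frac{\epsilon T}{3\lambda}=\frac{\log(h-1)}9.$$

Fano's inequality for disjoint events (see Gerchinovitz et al., 2020) states that

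$$\frac1{|I|}\sum_{i\in I}P_i(E_i)\le\frac{\log2+|I|^{-1}\sum_{i\in I}\mathrm{KL}(P_i\|P_0)}{\log|I|}.$$

The right side is at most $\log2/\log7+1/9<1/2$, a contradiction. Therefore

$$\mathcal R^\star(T)\ge\epsilon T/4=\tfrac1{16}\big(\lambda h^2\log(h-1)\big)^{1/3}T^{2/3}.\qquad\square$$

## C Proof of Lemma 4.1

Each decision to defend or probe precedes the current draw. After extension beyond the horizon by fresh draws, the values seen when defending a given node are therefore i.i.d. Likewise, the recorded probe values are independent, with the marginals of the nodes in cyclic order.

**A maximal inequality.** Let $Y_s$ be the sum of the first $sd$ terms of a sequence of independent centered variables in $[-1,1]$. For $\tau>0$ and an integer $M\ge1$, we claim that

$$\mathbb E\max_{1\le s\le M}\big(|Y_s|/s-\tau M^{1/4}s^{-3/4}\big)_+=O\big(d^2\tau^{-3}M^{-1/2}\big).\tag{4}$$

Expanding the fourth power gives $\mathbb EY_s^4\le3(sd)^2$. Doob's inequality then gives $\mathbb E\max_{s\le2m}Y_s^4\le40d^2m^2$. For $x\ge0$ and $r>0$, we have $(x-r)_+\le x^4/r^3$. The block $m\le s<2m$ therefore contributes at most

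$$\frac{40d^2m^{-2}}{\tau^3M^{3/4}(2m)^{-9/4}}=O\big(d^2\tau^{-3}M^{-3/4}m^{1/4}\big).$$

Summing over powers of two $m\le M$ proves (4).

**Indices.** Let $Z_v$ be the maximum in (4) for the centered samples of $v$, with $d=\tau=1$ and $M=T$. Then $\mathbb EZ_v=O(T^{-1/2})$. In every round, $(\alpha_v-U_v)_+\le Z_v$. If $N_v\ge1$, we also have $(U_v-\alpha_v)_+\le Z_v+2T^{1/4}N_v^{-3/4}$. Each defense of $v$ increases $N_v$, and the first contributes at most one. Hence

$$\sum_t\omega_t\le2T\sum_vZ_v+n(1+8\sqrt T),$$

which has expectation $O(n\sqrt T)$.

**Probes.** Apply (4) to each $X\in\mathcal X$, with $d=|X|$, $\tau=\sqrt n$, and $M=\lfloor T/n\rfloor\ge T/(2n)$. Since $\sum_{X\in\mathcal X}|X|^2\le2n^2$, summing gives $\mathbb EZ=O(\sqrt{n/M})=O(n/\sqrt T)$. □
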